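# On Convergence of EM-ML Reconstruction by a Single Kullback Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The EM-ML algorithm for PET reconstruction, started from a positive image, converges to a maximizer of the Poisson likelihood whenever that likelihood is not identically zero. Gregor, Olesen, and Thomason added that several associated sequences are $o(k^{-1})$. This note obtains convergence, optimality, and these rates by expanding one Kullback discrimination. The resulting inequality is known, but we prove it directly and show that it replaces all the lemmas of the earlier short proofs. The data need not be consistent, provided that the error is measured from the optimal likelihood. In a separate last section we use Hoffman's error bound to sharpen the rate to $O(k^{-2})$, with a constant that depends on the problem and the initial image.

**Keywords:** positron emission tomography, expectation-maximization, Kullback discrimination, convergence rate

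## I. The EM-ML Iteration

The EM-ML algorithm [1, 2, 3] estimates emission rates $\lambda=(\lambda_1,\dots,\lambda_B)\ge 0$ from tube counts $n^*=(n_1^*,\dots,n_D^*)$. Let $p_{bd}$ be the probability that tube $d$ records an emission from pixel $b$, and for any image $\lambda$ write $\lambda_d^*=\sum_b\lambda_bp_{bd}$. As in Gregor, Olesen, and Thomason [4], we normalize so that $\sum_dp_{bd}=1$ and $\sum_dn_d^*=1$. Up to a constant, the log-likelihood is

$$\ell(\lambda)=\sum_d n_d^*\log\lambda_d^*-\sum_b\lambda_b. \tag{1}$$

From an image $\lambda^0$ with positive entries, the algorithm computes $\lambda^{k+1}=(\lambda^k)^+$, where

$$\lambda_b^+=\lambda_b\sum_d\frac{n_d^*}{\lambda_d^*}\,p_{bd}. \tag{2}$$

In (1), (2), and below, sums over $d$ run over the tubes with $n_d^*>0$. Each such tube is assumed to see some pixel, since otherwise the likelihood is identically zero. We discard any pixel seen by none of them: it is zero after one step and in every maximizer, and it does not affect the other pixels.

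Let $\mathcal P_B$ be the set of probability vectors on the pixels. If $\ell(\lambda)$ is finite, then $\lambda^+\in\mathcal P_B$, and $\lambda^+$ is positive when $\lambda$ is. Rescaling $\lambda$ does not change $\lambda^+$, so we take $\lambda^0\in\mathcal P_B$. It also suffices to maximize over $\mathcal P_B$, because $\ell(t\lambda)-\ell(\lambda)=\log t-t+1\le0$ for $\lambda\in\mathcal P_B$ and $t>0$.

The Kullback discrimination between probability vectors satisfies Pinsker's inequality [5],

$$\mathcal D(u,v)=\sum_{i:\,u_i>0}u_i\log\frac{u_i}{v_i}\ \ge\ \tfrac12\|u-v\|_1^2\ \ge\ 0. \tag{3}$$

This is the only result quoted in our proof of the main theorem of [4], which has three parts.

**(a)** The iterates converge to a fixed point $\widehat\lambda$ that maximizes $\ell$. The convergence is monotone: $\ell(\lambda^k)$ is nondecreasing and $\mathcal D(\widehat\lambda,\lambda^k)$ is nonincreasing.

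**(b)** The gap $\delta_k=\ell(\widehat\lambda)-\ell(\lambda^k)$ and the sequences $\mathcal D(\lambda^{k+1},\lambda^k)$ and $\|\lambda^{k+1}-\lambda^k\|_1^2$ are $o(k^{-1})$.

**(c)** If the data are *consistent*, meaning that $n^*=\mu^*$ for some $\mu\in\mathcal P_B$, then $\widehat\lambda^*=n^*$ and $\mathcal D(n^*,\lambda^{*k})=o(k^{-1})$.

Consistency is used tacitly in [4], and (c) is false without it. With one pixel, $p_{11}=p_{12}=1/2$, and $n^*=(3/4,1/4)$, every iterate has $\lambda^{*k}=(1/2,1/2)$. We prove (a) and (b) with or without consistency.

The classical proof of (a) in [2] rests on the alternating minimization theory of Csiszár and Tusnády [6]. Iusem [7] shortened it, and $O(k^{-1})$ bounds are also available through mirror descent [8]. The simplest proofs we know are those of Zhao [9] and of Byrne and Lee [10]. Zhao uses three lemmas: the Karush-Kuhn-Tucker conditions, Cover's ascent inequality [11], and a second Jensen estimate at a maximizer. Byrne and Lee also use three: two Pythagorean identities and a marginalization inequality. They derive ascent from the identities, and a comparison inequality from all three. To reach $o(k^{-1})$, either proof can be followed by the theorem on monotone series [12] used in [4].

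The proof below has one lemma, Proposition 1. Its statement is the comparison inequality of Byrne and Lee [10, (11.6)], a form of the five-point property of [6], and its application to a cluster point also follows [10]. The simplification comes from two observations. First, the difference between its two sides is a single discrimination, so it needs no preparatory identities. Second, ascent is a special case of it, so no other calculation with (2) is required. Convergence and the $o(k^{-1})$ rate are then read off together from one estimate.

## II. Convergence of the Iterates

**Proposition 1** *Let $\lambda,\mu\in\mathcal P_B$, with $\lambda$ positive and $\ell(\mu)$ finite. Then*

$$\ell(\mu)-\ell(\lambda)+\mathcal D(\mu^+,\mu)\ \le\ \mathcal D(\mu^+,\lambda)-\mathcal D(\mu^+,\lambda^+). \tag{4}$$

**Proof:** By (2), each of the arrays

$$\pi_{bd}=\mu_b\frac{n_d^*}{\mu_d^*}p_{bd},\qquad \rho_{bd}=\frac{\mu_b^+}{\lambda_b^+}\,\lambda_b\frac{n_d^*}{\lambda_d^*}p_{bd}$$

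sums over $d$ to $\mu_b^+$, so both are probability distributions. Moreover, $\rho_{bd}>0$ wherever $\pi_{bd}>0$, and $\pi_{bd}$ sums over $b$ to $n_d^*$. Omitting terms with $\mu_b^+=0$, we get

$$0\le\mathcal D(\pi,\rho)=\sum_b\mu_b^+\log\frac{\lambda_b^+}{\lambda_b}-\sum_b\mu_b^+\log\frac{\mu_b^+}{\mu_b}-\sum_dn_d^*\log\frac{\mu_d^*}{\lambda_d^*}.$$

The three sums are the right side of (4), $\mathcal D(\mu^+,\mu)$, and $\ell(\mu)-\ell(\lambda)$. □

**Corollary 1** $\ell(\lambda^{k+1})-\ell(\lambda^k)\ge\mathcal D(\lambda^{k+1},\lambda^k)\ge0$ *for all $k\ge0$.*

**Proof:** Take $\mu=\lambda^k$ and $\lambda=\mu^+$. The right side of (4) is then $-\mathcal D(\mu^+,\lambda^+)\le0$. □

**Proposition 2** *The iterates converge monotonically, in the sense of (a), to a fixed point $\widehat\lambda$ that maximizes $\ell$, and $k\delta_k\to0$.*

**Proof:** Let $\mu\in\mathcal P_B$ have $\ell(\mu)$ finite, and let $j\le k$. Sum (4) over $\lambda=\lambda^j,\dots,\lambda^{k-1}$. Each of these has $\ell(\lambda)\le\ell(\lambda^k)$ by Corollary 1, so

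$$(k-j)\big[\ell(\mu)-\ell(\lambda^k)+\mathcal D(\mu^+,\mu)\big]+\mathcal D(\mu^+,\lambda^k)\ \le\ \mathcal D(\mu^+,\lambda^j)<\infty. \tag{5}$$

Let $\widehat\lambda$ be a cluster point of the iterates in the compact set $\mathcal P_B$. Since $\ell:\mathcal P_B\to[-\infty,\infty)$ is continuous, $\ell(\lambda^k)$ increases to $\ell(\widehat\lambda)$, which is therefore finite. Dividing (5) by $k$ and letting $k\to\infty$ gives

$$\ell(\mu)+\mathcal D(\mu^+,\mu)\le\ell(\widehat\lambda).$$

Thus $\widehat\lambda$ is a maximizer, and every maximizer $\mu$ satisfies $\mu^+=\mu$. For any maximizer, (5) now reads

$$(k-j)\,\delta_k+\mathcal D(\mu,\lambda^k)\le\mathcal D(\mu,\lambda^j). \tag{6}$$

Take $\mu=\widehat\lambda$. Then $\mathcal D(\widehat\lambda,\lambda^k)$ is nonincreasing. Given $\varepsilon>0$, some $j$ has $\mathcal D(\widehat\lambda,\lambda^j)<\varepsilon$, because $\widehat\lambda$ is a cluster point. Hence

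$$\tfrac12k\,\delta_k+\mathcal D(\widehat\lambda,\lambda^k)<\varepsilon\qquad\text{for all }k\ge2j.$$

Both terms are nonnegative, so both tend to $0$, and $\lambda^k\to\widehat\lambda$ by (3). □

## III. $o(k^{-1})$ Rates

**Corollary 2** *The sequences $\delta_k$, $\mathcal D(\lambda^{k+1},\lambda^k)$, and $\|\lambda^{k+1}-\lambda^k\|_1^2$ are $o(k^{-1})$. For consistent data, $\widehat\lambda^*=n^*$ and $\mathcal D(n^*,\lambda^{*k})=\delta_k$.*

**Proof:** By (3), Corollary 1, and Proposition 2,

$$\tfrac12\|\lambda^{k+1}-\lambda^k\|_1^2\le\mathcal D(\lambda^{k+1},\lambda^k)\le\delta_k=o(k^{-1}). \tag{7}$$

On $\mathcal P_B$, the sum $\ell(\lambda)+\mathcal D(n^*,\lambda^*)$ is constant. So $\widehat\lambda$ minimizes $\mathcal D(n^*,\lambda^*)$, and $\delta_k=\mathcal D(n^*,\lambda^{*k})-\mathcal D(n^*,\widehat\lambda^*)$. For consistent data the minimum is $0$. □

This completes the proof of (a), (b), and (c). The two remaining estimates of [4], with $\delta_k$ in place of $\mathcal D(n^*,\lambda^{*k})$, are (4) at $\mu=\widehat\lambda$ and its sum over $k$:

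$$\delta_k\le\mathcal D(\widehat\lambda,\lambda^k)-\mathcal D(\widehat\lambda,\lambda^{k+1}),\qquad\sum_{k=0}^\infty\delta_k\le\mathcal D(\widehat\lambda,\lambda^0).$$

## IV. An $O(k^{-2})$ Rate

This section is not needed for the theorem. It shows that (6) gives a better rate if $\mu$ is taken to be a maximizer near $\lambda^j$.

We use Hoffman's bound [13]: if $A$ is a matrix and $S=\{\mu\in\mathcal P_B:A\mu=y\}$ is nonempty, then there is a constant $H$ such that

$$\min_{\mu\in S}\|\mu-\lambda\|_1\le H\|A\lambda-y\|_2\qquad\text{for all }\lambda\in\mathcal P_B.$$

Zhao [9] combined this bound with quadratic growth of the gap to estimate the distance from $\lambda^k$ to the maximizers. We feed that estimate back into (6), as is done in the analysis of restarted methods [14]. We have not seen the resulting rate stated for EM-ML.

**Proposition 3** *The three sequences in (7) are $O(k^{-2})$, with constants depending on $p$, $n^*$, and $\lambda^0$.*

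**Proof:** It suffices to treat $\delta_k$. Let $S$ consist of the $\mu\in\mathcal P_B$ with $\mu_d^*=\widehat\lambda_d^*$ whenever $n_d^*>0$. Each $\mu\in S$ is a maximizer, so $\mathcal D(\mu,\lambda^k)$ is bounded in $k$ by (6). This forces $\mu_b=0$ whenever $\widehat\lambda_b=0$. On the pixels with $\widehat\lambda_b>0$, all $\lambda_b^k$ are at least some $c>0$. Using (6) and $\log t\le t-1$, we obtain for every $\mu\in S$

$$k\,\delta_{2k}\le\mathcal D(\mu,\lambda^k)\le\sum_{b:\,\mu_b>0}\mu_b\frac{\mu_b-\lambda_b^k}{\lambda_b^k}\le\frac1c\|\mu-\lambda^k\|_1. \tag{8}$$

For $s,t\in(0,1]$ we have

$$\log\frac{(s+t)^2}{4st}\ge1-\frac{4st}{(s+t)^2}\ge\frac{(s-t)^2}4.$$

Since $\widehat\lambda$ is a maximizer, it follows that

$$\delta_k\ge2\ell\Big(\frac{\lambda^k+\widehat\lambda}2\Big)-\ell(\lambda^k)-\ell(\widehat\lambda)\ge\frac14\sum_dn_d^*\big(\lambda_d^{*k}-\widehat\lambda_d^*\big)^2. \tag{9}$$

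Choose $\mu\in S$ nearest to $\lambda^k$. Then (8), Hoffman's bound, and (9) give $k\,\delta_{2k}\le C\sqrt{\delta_k}$, with $C$ independent of $k$.

In terms of $u_k=k^2\delta_k$, this says $u_{2k}\le4C\sqrt{u_k}$. By induction, $u_k\le M=\max(u_1,16C^2)$ when $k$ is a power of $2$. Since $\delta_k$ is nonincreasing, $u_k\le4M$ for all $k\ge1$. □

For $\delta_k$ the exponent $2$ cannot be improved, even with consistent data. Take $(p_{11},p_{12})=(1,0)$ and $(p_{21},p_{22})=n^*=(1/2,1/2)$. On images $(t,1-t)$, the update (2) is $t\mapsto t/(1+t)$. The uniform start gives $t_k=1/(k+2)$, and so

$$\delta_k=-\tfrac12\log(1-t_k^2)\sim\frac1{2k^2}.$$
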